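# The Residual Iteration Has the Optimal Exponent for Quasi-Contractive Equations in an Unknown Norm, Already in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods for monotone equations converge because their steps approach the solution in a fixed norm. In applications, including the usual reformulation of sparse signal recovery, the appropriate norm need not be Euclidean. We ask whether a solver has to know it. Suppose that the step $x\mapsto x-F(x)$ reduces the distance to the solution by a factor $1-\gamma$ in some norm on $\mathbb R^n$. If the norm is known and only evaluations of $F$ are counted, then $n^2$ evaluations suffice, up to a logarithmic factor. If it is unknown, then for every $\delta>0$ and all small $\gamma$, every randomized method needs $\gamma^{-(1-\delta)}$ evaluations to halve the error in the worst case, already in dimension $O(\log^2(1/\gamma))$. The plain residual iteration needs at most $\lceil 1/\gamma\rceil$. The lower bound holds for Lipschitz maps and for norms arbitrarily close to the Euclidean one, even if the method can query Jacobians and the norm itself. We also prove a lower bound $\varepsilon^{-c}$ for reaching residual $\varepsilon$ in dimension $O(\log^2(1/\varepsilon))$, for Lipschitz equations that are monotone relative to an unknown, nearly quadratic convex function.

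**Keywords:** nonlinear monotone equations; derivative-free method; quasi-contraction; evaluation complexity; lower bound

**MSC:** 65H10; 47H09; 68Q17; 90C56

## 1. Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm on $\mathbb R^n$. We study the number of evaluations of a map $F:\mathbb R^n\to\mathbb R^n$ needed to approximate a point $\hat x$ with

$$F(\hat x)=0. \tag{1}$$

Solodov and Svaiter [1] introduced the hyperplane projection technique for monotone $F$. Awwal et al. [2] combined it with a spectral Hestenes–Stiefel direction, and proved convergence by showing that the Euclidean distance to a solution decreases. Following Xiao et al. [3], they applied their method to $\min_x\frac12\|y-Ex\|^2+\mu\|x\|_1$ through the map

$$F(q)=\min\{q,Gq+c\},\qquad G=\begin{pmatrix}E^TE&-E^TE\\-E^TE&E^TE\end{pmatrix},\qquad c=\mu\mathbf 1+\begin{pmatrix}-E^Ty\\E^Ty\end{pmatrix}. \tag{2}$$

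Without a normalization of $E$, this map need not be monotone. For $E=y=3$, $\mu=1$, $q=(1,1)$ and $q'=(2,3)$, one finds $\langle F(q')-F(q),q'-q\rangle=-5$.

It is, however, monotone in another inner product. Put $s=q'-q$ and $\Delta=F(q')-F(q)$. Each $\Delta_i$ lies between $s_i$ and $(Gs)_i$, so

$$\langle\Delta,(I+G)s\rangle\ge\|\Delta\|^2+\langle s,Gs\rangle\ge0.$$

Inequalities of this type underlie the methods of He [4] and of Solodov and Tseng [5]. The appropriate geometry thus depends on data that a black-box solver is not given. This raises the question of how much it costs not to know the geometry.

Fast methods are available for several known geometries. Sikorski et al. [6] computed fixed points of Euclidean contractions by the ellipsoid method, and Nemirovski et al. [7] treated monotone problems by cutting planes. Anagnostides et al. [8] showed that monotonicity with respect to a solution, known as the Minty condition, suffices for a polynomial-time algorithm. Chen et al. [9] obtained polynomial query complexity for contractions in the maximum norm, and Haslebacher et al. [10] extended this to all $\ell_p$ norms. Daskalakis et al. [11] obtained polynomial running time for even $p$.

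On the negative side, Hirsch et al. [12] proved exponential lower bounds for general Lipschitz maps. Daskalakis et al. [13] showed that Banach's theorem for general metrics is CLS-complete. Lower bounds for Euclidean contractions, such as that of Park and Ryu [14], use a dimension at least as large as the number of evaluations.

In this paper, we consider the condition

$$\|x-F(x)-\hat x\|_*\le(1-\gamma)\|x-\hat x\|_*\qquad\text{for all }x\in\mathbb R^n, \tag{3}$$

where $\|\cdot\|_*$ is a norm and $0<\gamma<1$. It makes the residual iteration $x_{k+1}=x_k-F(x_k)$ converge without any knowledge of the norm. We prove the following.

- **Known norm.** Under (3), $O(n^2)$ evaluations suffice, up to a logarithmic factor. This holds for every norm, with unrestricted computation between evaluations (Theorem 1).
- **Unknown norm.** Under (3), for fixed $\delta>0$ and small $\gamma$, halving the error requires $\gamma^{-(1-\delta)}$ evaluations in dimension $O(\log^2(1/\gamma))$. No choice of search directions, line searches or projections improves the exponent of the residual iteration on this class. This is our main result (Theorem 2).
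- **Unknown variable inner product.** For Lipschitz maps that are monotone relative to an unknown, nearly quadratic convex function, reaching residual $\varepsilon$ requires $\varepsilon^{-c}$ evaluations in dimension $O(\log^2(1/\varepsilon))$ (Theorem 3).

Theorem 1 follows the elimination strategy of [9,10] and uses a voting theorem of Greenberg [15]. The lower bounds use chains of random hidden directions, as in [16,17], and nested searches, an idea also found in [18]. The new ingredient is a convex function that turns exponentially many independent directions, packed into few coordinates, into descent directions.

Section 2 gives the algorithm and its analysis. Section 3 contains the lower bounds, and Section 4 concludes.

## 2. Proposed Algorithm for Known Norms and Its Convergence Analysis

**Definition 1.** *A map $F:\mathbb R^n\to\mathbb R^n$ is called*

*(i) $\gamma$-quasi-contractive in the norm $\|\cdot\|_*$, with solution $\hat x$, if (3) holds;*

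*(ii) monotone relative to a differentiable convex function $f$ if*

$$\langle F(x)-F(y),\nabla f(x)-\nabla f(y)\rangle\ge0\qquad\text{for all }x,y.$$

For a positive definite quadratic $f$, part (ii) is monotonicity in an inner product. Part (i) holds whenever $I-F$ is a $(1-\gamma)$-contraction in $\|\cdot\|_*$. By the triangle inequality, it implies

$$\gamma\|x-\hat x\|_*\le\|F(x)\|_*\le2\|x-\hat x\|_*. \tag{4}$$

The next lemma is a form of Greenberg's theorem [15]. We include a proof.

**Lemma 1.** *Let $f_1,\dots,f_K:\mathbb R^n\to\mathbb R$ be convex and coercive. There is a point $x$ such that, for every $y$, at most $nK/(n+1)$ indices $i$ satisfy $f_i(y)<f_i(x)$.*

**Proof of Lemma 1.** Call an index set $S$ large if $|S|>nK/(n+1)$. Any $n+1$ large sets intersect. By Helly's theorem, the compact convex set

$$\Gamma(x)=\bigcap_{S\text{ large}}\operatorname{conv}\bigcup_{i\in S}\partial f_i(x)$$

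is nonempty. The map $\Gamma$ is locally bounded and has a closed graph.

Choose a closed ball $B$ about the origin on whose boundary $f_i>f_i(0)$ for all $i$. Apply Kakutani's theorem to $(x,p)\mapsto\operatorname{argmin}_{y\in B}\langle p,y\rangle\times\Gamma(x)$. This gives $p\in\Gamma(x)$ such that $x$ minimizes $\langle p,\cdot\rangle$ on $B$.

If $p\ne0$, then $x$ is a boundary point and $\langle p,x\rangle<0$. This is impossible, since every $q\in\partial f_i(x)$ then satisfies $\langle q,x\rangle\ge f_i(x)-f_i(0)>0$. Hence $0\in\Gamma(x)$.

Finally, $f_i(y)<f_i(x)$ implies $\langle q,y-x\rangle<0$ for all $q\in\partial f_i(x)$. Such indices therefore cannot form a large set. □

**Assumption 1.** *A list $\mathcal N$ of $M$ norms is given, each lying between $\|\cdot\|$ and $\Lambda\|\cdot\|$. The map $F$ is $\gamma$-quasi-contractive in one of them, and $\|\hat x\|\le R$.*

**Algorithm 1: Elimination by voting.**

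**Input:** $\mathcal N,\Lambda,R,\gamma$ and $\varepsilon>0$. Choose a Euclidean $\gamma\varepsilon/(4\Lambda)$-net $Y$ of the ball of radius $R$, with $|Y|\le(1+8\Lambda R/(\gamma\varepsilon))^n$. Let $\mathcal H$ consist of the functions $x\mapsto\nu(x-y)$ with $\nu\in\mathcal N$ and $y\in Y$.

**Step 1:** Choose $x$ by Lemma 1 for the functions in $\mathcal H$.

**Step 2:** Evaluate $F(x)$. If $\|F(x)\|\le\varepsilon$, return $x$.

**Step 3:** Delete every $f\in\mathcal H$ with $f(x-F(x))\ge f(x)$, and go to Step 1.

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops after at most*

$$1+(n+1)\left(\ln M+n\ln\left(1+\frac{8\Lambda R}{\gamma\varepsilon}\right)\right)$$

*evaluations of $F$.*

**Proof of Theorem 1.** Take $y\in Y$ with $\|y-\hat x\|_*\le\gamma\varepsilon/4$. If $\|F(x)\|>\varepsilon$, then (4) gives $\|x-\hat x\|_*>\varepsilon/2$. By (3),

$$\|x-F(x)-y\|_*<\|x-\hat x\|_*-\frac{\gamma\varepsilon}{2}+\frac{\gamma\varepsilon}{4}\le\|x-y\|_*.$$

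Thus $\|\cdot-y\|_*$ is never deleted. After $k$ unsuccessful evaluations, Lemma 1 gives $1\le|\mathcal H|\le M|Y|e^{-k/(n+1)}$. □

**Remark 1.** Algorithm 1 has exponential arithmetic cost, and its purpose here is to identify which geometries are cheap in evaluations. An unknown inner product $\langle\cdot,Q\cdot\rangle$ with $I\preceq Q\preceq\Lambda^2I$ is one of them. A list with $\ln M=O(n^2\ln(2n\Lambda/\gamma))$ approximates all such norms within a factor $1+\gamma/4$, and this preserves (3) with $\gamma/2$ in place of $\gamma$.

This also covers the signal processing map (2). Let $F$ be $L$-Lipschitz and monotone in such an inner product, with a zero of norm at most $R$. Put $a=\varepsilon/(3\Lambda R)$ and $t=a/(\Lambda L+a)^2$. Then $t(F+aI)$ is $ta/2$-quasi-contractive in the $Q$-norm, and its zero has $Q$-norm at most $\Lambda R$. Moreover, $\|F(x)+ax\|\le aR$ implies $\|x\|\le2\Lambda R$ and hence $\|F(x)\|\le\varepsilon$. So $O(n^3)$ evaluations suffice, up to a logarithmic factor.

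## 3. Lower Bounds for an Unknown Geometry

An algorithm now chooses query points adaptively, with unrestricted randomness and computation, and then outputs a point.

We split the coordinates into blocks of dimension at least $d$, and write $x_b$ for the component of $x$ in block $b$. A *key* in block $b$ is a uniformly random sign vector in that block, normalized to unit length. Given $\kappa>0$, we say that $x$ *detects* a key $g$ in block $b$ if $|\langle g,x\rangle|>\kappa\|x_b\|$. The following lemma is a standard argument; compare [16,17].

**Lemma 2.** *Let an oracle depend on independent keys $g_1,\dots,g_T$, and let $d\ge2\kappa^{-2}\ln(8T^2)$. Suppose that for each $t$ there is a rule $\mathcal O_t$, depending only on $g_1,\dots,g_t$, that agrees with the oracle at every point detecting none of $g_t,\dots,g_T$. Then, for $s\le T$, the output of an algorithm making fewer than $s$ queries detects $g_s$ with probability at most $1/4$.*

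**Proof of Lemma 2.** Fix the random choices of the algorithm, and regard its output as one more query. Answer the $t$-th query $x_t$ by $\mathcal O_t$. Then $x_t$ is independent of $g_t,\dots,g_T$. By Hoeffding's inequality, the probability that some $x_t$ detects some $g_k$ with $k\ge t$ is at most $2T^2e^{-d\kappa^2/2}\le1/4$. Outside this event, induction on $t$ shows that this run coincides with the true run. □

Fix $\eta\in(0,1/4]$. Fix also a smooth function $\omega$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and lies strictly between $0$ and $1$ elsewhere. Below, $C$ denotes absolute constants, and $D^k\phi[y]$ is the $k$-th derivative of $\phi$ in the direction $y$.

### 3.1. First Lower Bound: An Unknown Norm

Take integers $N\ge2$ and $m\ge1$. Put $\rho=\rho_0/\sqrt N$, where $\rho_0\le1/2$ will depend only on $\eta$. We use one block of level $0$, and $N$ blocks of each level $j=1,\dots,m$.

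Consider the tree of words $v$ over $\{1,\dots,N\}$ of length $|v|\le m$. Every word has its own independent key $g_v$. The root key lies in the block of level $0$, and we set $\hat x=g_\varnothing$. The key of the child $vi$ lies in the $i$-th block of level $|v|+1$. Define

$$c_\varnothing(x)=4|\langle\hat x,x\rangle|,\qquad c_v(x)=\rho^{-|v|}\langle g_v,x\rangle\quad(v\ne\varnothing).$$

The map $F$ will act as a counter, disclosing $g_v$ only after the keys of all children of $v$ have been found. The norm has to reward every one of these moves, and we construct it first.

Choose a bounded smooth function $\sigma$ with $0\le\sigma'\le26$, with $\sigma'=26$ on $[-22,22]$, and with $|\sigma''|\le\vartheta$. Let $A=\sup|\sigma|$. On the hyperplane $\hat x^\perp$, define $\chi_\varnothing=1$ and

$$\chi_{vi}=\chi_v\cdot\omega\Big((c_{vi}-4)_+^3+\sum_{k<i}(6-c_{vk})_+^3\Big),\qquad \psi_v=\rho^{2|v|+2}\sum_{i=1}^N\sigma(c_{vi}), \tag{5}$$

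$$h_0=\sum_{|v|<m}\chi_v\psi_v,\qquad h(\zeta)=\omega(\|\zeta\|^2-100)\,h_0(\zeta).$$

Write $u\in\mathbb R^n$ as $u=z-\lambda\hat x$ with $z\perp\hat x$, and set

$$H(u)=\lambda^2h(z/\lambda),\qquad\Phi(u)=\tfrac12\|u\|^2-H(u),\qquad\|u\|_*=\sqrt{2\Phi(u)},$$

where $H(u)=0$ if $\lambda=0$. The function $H$ is even and homogeneous of degree two. It vanishes when $\|z\|\ge11|\lambda|$.

**Lemma 3.** *The numbers $\vartheta$ and $\rho_0$ can be chosen, depending only on $\eta$, so that the following hold for all keys.*

*(i) $\nabla H$ is $\eta$-Lipschitz, and $\|\cdot\|_*$ is a norm with*

$$(1-\eta)\|u\|^2\le\|u\|_*^2\le(1+\eta)\|u\|^2. \tag{6}$$

*(ii) For each block $b$ of level $j\ge1$, $\ \|\nabla_bH(u)\|\le27|\lambda|\rho^j+\|u_b\|/4$.*

*(iii) Let $\lambda>0$, $\zeta=z/\lambda$, $\|\zeta\|<10$ and $\chi_v(\zeta)=1$. Then every child $w$ of $v$ satisfies*

$$\langle\nabla H(u),g_w\rangle\ge\lambda\rho^{|w|}\big(\sigma'(c_w(\zeta))-\tfrac12\big).$$

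**Proof of Lemma 3.** If $\chi_{vi}>0$, then $c_{vi}<5$ and $c_{vk}>5$ for $k<i$. Hence, at each point, at most one $\chi_v$ of each length is positive. The others vanish together with their first two derivatives.

Where the argument of $\omega$ in (5) is below $1$, its positive parts $t_k$ satisfy $t_k\le1$ and $\sum t_k^4\le\sum t_k^3\le1$. The gradient and Hessian of this factor in the variables $c_{vk}$ therefore have norm at most $C$, independently of $N$.

Let $y^{(l)}$ be the component of $y$ in the blocks of level $l$. Put $Y_j=\sum_{l=1}^j\rho^{j-l}\|y^{(l)}\|$, so that $\sum_jY_j^2\le4\|y\|^2$. Since sibling keys are orthonormal, for $|v|=j-1$ and $k=1,2$ we obtain

$$|D^k\chi_v[y]|\le(C\rho^{1-j}Y_{j-1})^k,$$

$$|\psi_v|\le A\rho_0^2\rho^{2j-2},\qquad|D\psi_v[y]|\le26\rho_0\rho^{j-1}\|y^{(j)}\|,\qquad|D^2\psi_v[y]|\le\vartheta\|y^{(j)}\|^2.$$

In particular,

$$|D^2(\chi_v\psi_v)[y]|\le CA\rho_0^2Y_{j-1}^2+C\rho_0Y_{j-1}\|y^{(j)}\|+\vartheta\|y^{(j)}\|^2.$$

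The corresponding bounds on values and first derivatives form geometric series in $j$. Summing over $j$, we find that $h_0$, $h$ and their first two derivatives are bounded by $C\varepsilon_0$, where $\varepsilon_0=\vartheta+\rho_0+A\rho_0^2$. Choosing first $\vartheta$ and then $\rho_0$ makes $\varepsilon_0$ as small as we wish.

To show (i), vary $(z,\lambda)$ in the direction $(y,s)$, and put $\zeta=z/\lambda$ and $e=y-s\zeta$. The second derivative of $H$ is

$$2s^2h(\zeta)+2s\,Dh(\zeta)[e]+D^2h(\zeta)[e].$$

Since $\|\zeta\|<11$ on the support of $h$, we get $\|\nabla^2H\|\le C\varepsilon_0\le\eta$ away from the origin. By homogeneity, $\nabla H$ is continuous and vanishes at the origin. So $\nabla H$ is $\eta$-Lipschitz. Thus $\Phi$ is convex, even and homogeneous of degree two, and (6) holds. It follows that $\|\cdot\|_*$ is a norm.

To show (ii) and (iii), let $b$ be the $i$-th block of level $j$. Then

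$$\nabla_bh_0=\rho^j\sum_{|v|=j-1}\chi_v\,\sigma'(c_{vi})\,g_{vi}+e_b,\qquad\|e_b\|\le\sum_{l>j}C\rho^{-j}A\rho_0^2\rho^{2l-2}\le\rho^j/2.$$

Moreover, $\nabla_bH(u)=\lambda\nabla_bh(\zeta)$ and $\nabla_bh=\omega\nabla_bh_0+2\omega'h_0\,\zeta_b$. For small $\varepsilon_0$ we have $|2\omega'h_0|\le1/4$. Both claims follow. □

Next, we define the map. Let $[t]=\min\{1,\max\{0,t\}\}$, and put

$$\iota_0=[5-\|x\|],\qquad\iota_j=\min_{b\text{ of level }j}\big[702-\rho^{-j}\|x_b\|\big]\quad(j\ge1).$$

Set $o_\varnothing=\iota_0$. For $|v|<m$ and $1\le i\le N+1$, set

$$o_{vi}=\min\big\{o_v,\ \iota_{|v|+1},\ [2-c_v],\ [c_{v1}-9],\dots,[c_{v(i-1)}-9]\big\}.$$

Let $p_v=o_{v(N+1)}$ if $|v|<m$, and $p_v=\min\{o_v,[2-c_v]\}$ if $|v|=m$. We use four groups of weights $\theta$ and directions $V$:

$$
\begin{aligned}
\theta_\infty&=[\|x\|-3], & V_\infty&=x,\\
\theta_b&=\iota_0\,[\rho^{-j}\|x_b\|-700], & V_b&=x_b\quad(b\text{ of level }j\ge1),\\
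\theta_\varnothing&=\max\{p_\varnothing,\min\{o_\varnothing,[2c_\varnothing-1]\}\}, & V_\varnothing&=x-\hat x,\\
\theta_v&=\max\{p_v,\min\{o_v,[2c_v-1],[11-c_v]\}\}, & V_v&=-\rho^{|v|}g_v\quad(v\ne\varnothing).
\end{aligned}
$$

Finally, let $F=\tau F_0$, where $F_0=\sum\theta V$ is the sum over all four groups and $\tau=\rho/(400mN)$.

**Lemma 4.** *For all keys, $F$ is $1$-Lipschitz in the Euclidean norm. It is $\gamma_m$-quasi-contractive in $\|\cdot\|_*$ with solution $\hat x$, where $\gamma_m=\tau\rho^{2m}/270$.*

**Proof of Lemma 4.** Put $u=x-\hat x$, so that $\lambda=1-\langle\hat x,x\rangle$.

*Every direction with positive weight is a descent direction.* We claim that $\theta>0$ implies

$$\langle\nabla\Phi(u),V\rangle\ge\|V\|^2/3. \tag{7}$$

For $V_\varnothing$, the left side equals $\|u\|_*^2\ge\frac34\|u\|^2$.

For $V_\infty$, we have $\|x\|>3$. The left side is at least $\|x\|^2-\|x\|-\eta(\|x\|+1)\|x\|\ge\|x\|^2/3$.

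For $V_b$, we have $|\lambda|<6$ and $\|x_b\|>700\rho^j$. Lemma 3(ii) gives the lower bound $\|x_b\|^2/2$.

Now let $v\ne\varnothing$ and $\theta_v>0$. Then $c_v<11$ and $o_v>0$. In particular, $\|x\|<5$ and $c_\varnothing<2$, so $1/2<\lambda<3/2$ and $\zeta=z/\lambda$ has norm below $10$.

Every proper ancestor $w\ne\varnothing$ of $v$ has $c_w(x)<2$, and its elder siblings $w'$ have $c_{w'}(x)>9$. At $\zeta$, these values are below $4$ and above $6$, respectively. Hence $\chi(\zeta)=1$ for the parent of $v$, and Lemma 3(iii) gives

$$\langle\nabla\Phi(u),V_v\rangle\ge\rho^{2|v|}\big(-c_v+\lambda\sigma'(c_v/\lambda)-\tfrac34\big)\ge\rho^{2|v|}.$$

The last inequality is clear if $c_v<-11$. Otherwise it follows from $\lambda\sigma'(c_v/\lambda)\ge13$. This proves (7).

*Some weight equals $1$.* This is clear if $\|x\|\ge4$. If $\|x\|<4$, it is also clear when $\|x_b\|\ge701\rho^j$ for some block of level $j\ge1$.

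In the remaining case, all $\iota_j$ equal $1$. Take a longest word $v$ such that $o_v=1$ and either $v=\varnothing$ or $c_v\le10$. If $c_v\ge1$, then $\theta_v=1$. If $c_v<1$, then every child $w$ of $v$ has $c_w>10$, because the first child violating this would contradict the choice of $v$. Hence $p_v=1$, and again $\theta_v=1$.

Every direction with positive weight has norm at least $\rho^m\|u\|/6$. Consequently,

$$S:=\sum\theta\|V\|^2\ge\rho^{2m}\|u\|^2/36. \tag{8}$$

*Each block carries at most one word of positive weight.* Otherwise, two words with $o>0$ would have the same length and different parents. They would then have proper prefixes $wk$ and $wi$ with $k<i$. The first prefix forces $c_{wk}<2$, while the second forces $c_{wk}>9$.

Hence the nonzero terms within each of the four groups are orthogonal, and $\|F_0\|^2\le4S$.

*Contraction.* The map $\nabla\Phi$ is $\frac54$-Lipschitz, and $\tau\le1/15$. By (6)–(8),

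$$\Phi(u-\tau F_0)\le\Phi(u)-\frac{\tau S}{3}+\frac{5\tau^2S}{2}\le\Phi(u)-\frac{\tau S}{6}\le(1-2\gamma_m)\Phi(u).$$

Taking square roots gives (3).

*Lipschitz continuity.* The term $\theta_\infty V_\infty$ is $5$-Lipschitz, and each $\theta_bV_b$ is $707$-Lipschitz. Each $\theta_v$ is $8\rho^{-|v|-1}$-Lipschitz and vanishes for $\|x\|\ge5$. Hence the root term is $(1+48/\rho)$-Lipschitz.

The other words of any one block contribute a $16/\rho$-Lipschitz sum, since at two given points at most two of them have positive weight. The total is at most $400mN/\rho=1/\tau$. □

**Theorem 2.** *Let $\delta\in(0,1)$ and $\eta\in(0,1/4]$. There are $C_1,\bar\gamma>0$ with the following property. Let $0<\gamma\le\bar\gamma$ and $n\ge C_1\ln^2(1/\gamma)$. Consider any randomized algorithm making at most $\gamma^{-(1-\delta)}$ queries, where a query at $x$ returns $F(x)$, the Jacobian of $F$ at $x$ if it exists, and the value and gradient of $\|\cdot\|_*^2$ at $x$.*

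*Then there are a norm satisfying (6) and a $1$-Lipschitz map $F$, which is $\gamma$-quasi-contractive in this norm with $\|\hat x\|=1$, such that the output $x$ satisfies*

$$\|x-\hat x\|>1/2\qquad\text{and}\qquad\|F(x)\|>\gamma/3$$

*with probability at least $3/4$. On every such instance, the residual iteration started at $0$ reaches $\|x-\hat x\|\le1/2$ within $\lceil1/\gamma\rceil$ evaluations.*

**Proof of Theorem 2.** List the words as $v_1,\dots,v_T$ in post-order, so that the subtrees of $v1,\dots,vN$ precede $v$, in this order. Then $v_T=\varnothing$ and $N^m<T\le2N^m$. We verify the hypothesis of Lemma 2 with $\kappa=1/1500$.

Suppose that $x$ detects none of the keys of $v_t,\dots,v_T$, and let $w$ be one of these words. Then either $c_w<1/2$ near $x$, or $\iota_{|w|}=0$ near $x$.

In the weights, $c_w$ occurs only through functions that are constant on $(-\infty,1/2]$. It also occurs only inside minima that are bounded by $\iota_{|w|}$. Replacing all these $c_w$ by $0$ therefore changes no weight near $x$.

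After this replacement, $\theta_{v_s}=0$ for $s>t$. Indeed, $[2c_{v_s}-1]=0$. The predecessor $v_{s-1}$ is the last child of $v_s$, unless $v_s$ is a leaf. For a leaf, it is an elder sibling of $v_s$ or of one of its ancestors. In either case,

$$p_{v_s}\le[c_{v_{s-1}}-9]=0.$$

Thus, near $x$, the map $F$ is given by a fixed formula in the first $t$ keys.

Since the root key is not detected, $|\langle\hat x,x\rangle|\le\kappa\|x\|$. Hence $H(x)=0$ and $\nabla H(x)=0$, and the norm query returns Euclidean data. This defines $\mathcal O_t$.

Take $d=\lceil2\kappa^{-2}\ln(8T^2)\rceil$. By Lemma 2, after at most $N^m$ queries the output fails to detect $\hat x$ with probability at least $3/4$. In that case,

$$\|x-\hat x\|^2\ge\|x\|^2-2\kappa\|x\|+1\ge1-\kappa^2>1/4.$$

By averaging, this holds with probability at least $3/4$ for some fixed choice of keys. The residual bound follows from (4) and (6).

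It remains to choose the parameters. Fix $N$ with $\ln N>(1-\delta)\ln(N/\rho_0^2)$, and take the largest $m$ with $\gamma_m\ge\gamma$. As $\gamma\to0$,

$$m\sim\frac{\ln(1/\gamma)}{\ln(N/\rho_0^2)}.$$

So $N^m\ge\gamma^{-(1-\delta)}$ for small $\gamma$. The construction needs $(1+mN)d\le C_1\ln^2(1/\gamma)$ coordinates, and any further coordinates are added to the block of level $0$.

Finally, (3) and (6) show that the residual iteration satisfies $\|x_k-\hat x\|\le\sqrt{5/3}\,e^{-\gamma k}$. This is below $1/2$ for $k\ge1/\gamma$. □

**Remark 2.** With $\ln(1/\gamma)=\sqrt{n/C_1}$, Theorem 2 gives the lower bound $e^{\Omega(\sqrt n)}$. Once the norm is disclosed, Theorem 1 solves the same instances with $O(n^{5/2})$ evaluations.

Since norm queries were allowed, no method under (3) alone can be polynomial in $n$ and $\ln(1/\gamma)$ when the norm is given by an oracle whose calls are counted. Also, for $n=(1+mN)d$ the construction uses $M\le2^{dT}$ norms and forces $T$ queries. The dependence on $\ln M$ in Theorem 1 is therefore unavoidable, up to a factor $O(n^2)$.

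### 3.2. Second Lower Bound: Relatively Monotone Equations

Condition (3) compares each point only with the solution. We now show that monotonicity between all pairs of points does not remove the difficulty if the unknown inner product may vary slightly with the point. Remark 1 shows that this variation is essential.

**Theorem 3.** *Let $\eta\in(0,1/4]$. There are $c,C_2,\bar\varepsilon>0$ with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $n\ge C_2\ln^2(1/\varepsilon)$, and consider any randomized algorithm making at most $\varepsilon^{-c}$ evaluations of $F$. Then there are*

*(i) a smooth function $f$ with $\|\nabla^2f-I\|\le\eta$ on $\mathbb R^n$, and*

*(ii) a $2$-Lipschitz map $F$, monotone relative to $f$, with a unique zero $\hat x$ and $\|\hat x\|\le2$,*

*such that the output satisfies $\|F(x)\|>\varepsilon$ with probability at least $3/4$.*

**Proof of Theorem 3.** We now use one block for each level $j=0,\dots,m$. Each binary word $v$ with $|v|\le m$ has an independent key $g_v$ in block $|v|$. We choose first $R_0$ large and then $\rho\le1/4$ small, both depending only on $\eta$.

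*The function $f$.* Put $\xi_j=\rho^{-j}x_j$ and $\pi(\xi)=\omega(\|\xi\|^2/R_0^2-1)\,\xi$. Then $\|\pi\|\le2R_0$, $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/R_0$.

Let $v|l$ be the prefix of $v$ of length $l$. Let $s_l(v)=1$ if the next letter of $v$ is $1$, and $s_l(v)=-1$ if it is $0$. Define

$$c_v=\langle g_v,\pi(\xi_{|v|})\rangle,\qquad\chi_v=\prod_{l<|v|}\omega\Big(2-2^{|v|-l+3}s_l(v)\big(c_{v|l}-\tfrac12\big)\Big),$$

$$f(x)=\tfrac12\|x\|^2-\sum_v\rho^{2|v|}\chi_vc_v.$$

The following properties are immediate.

- At each point, at most one $\chi_v$ of each length is positive.
- The factor with index $l$ equals $1$ if $s_l(v)(c_{v|l}-\frac12)\ge\frac18$, and equals $0$ if this quantity is nonpositive.
- If $\chi_v>0$, then the factors with $l<|v|$ equal $1$ for every proper extension of $v$.

For $|v|=j$ and $k=1,2$, we have $|D^k\chi_v[y]|\le(C\rho^{-j}Y_j)^k$, where $Y_j=\sum_{l<j}(2\rho)^{j-l}\|y_l\|$. Since $\sum_jY_j^2\le16\rho^2\|y\|^2$,

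$$\big|D^2f[y]-\|y\|^2\big|\le C\sum_j\Big(R_0Y_j^2+Y_j\|y_j\|+\frac{\|y_j\|^2}{R_0}\Big)\le\eta\|y\|^2.$$

This proves (i). Near $\hat x=\sum_j\rho^jg_{1^j}$, where $1^j$ is the word of $j$ ones, we have $f(x)=\frac12\|x\|^2-\langle\hat x,x\rangle$. So $\hat x$ is the unique minimizer of $f$, and $\|\hat x\|\le2$.

The rescaled partial gradients are

$$r_j:=\rho^{-j}\nabla_jf=\xi_j-\sum_{|v|=j}\chi_vD\pi(\xi_j)^Tg_v-e_j,\qquad\|e_j\|\le CR_0\sum_{l>j}(2\rho^2)^{l-j}\le\tfrac1{10}.$$

Hence $\|r_j-\xi_j\|\le R_0/2$. Also, $r_j=\xi_j$ when $\|\xi_j\|\ge2R_0$. If $\|r_j\|<1/5$, then $\pi$ is the identity near $\xi_j$. Therefore

$$\chi_v=1\ \text{ and }\ \|r_{|v|}\|<\tfrac15\quad\Longrightarrow\quad c_v>\tfrac58. \tag{9}$$

*The map $F$.* Let $P$ be the Euclidean projection onto the ball of radius $3R_0$, and define

$$A_j=\prod_{l>j}\omega\Big(\frac{100\|r_l\|^2-1}{3}\Big),\qquad F_j=\rho^{4m-3j}\big(r_j-(1-A_j^2)P(r_j)\big).$$

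Thus $F=W\circ\nabla f$ for a fixed locally Lipschitz map $W$. Let $y$ be a direction with blocks $y_j=\rho^j\zeta_j$. Regarding $A_j$ as a function of the argument of $W$, we have $|DA_j[y]|\le C\sum_{l>j}A_l\|\zeta_l\|$.

Put $a_j=\rho^{2m-j}A_j\|\zeta_j\|$. Since $0\preceq DP\preceq I$, almost everywhere

$$\langle DW\,y,y\rangle\ge\sum_ja_j^2-CR_0\sum_{j<l}\rho^{l-j}a_ja_l\ge0,$$

$$\|DW\|\le1+CR_0\sum_{j<l}\rho^{4m-3j-l}\le\tfrac32.$$

So $W$ is monotone and $\frac32$-Lipschitz. Descending induction on $j$ shows that $F(x)=0$ exactly when all $r_j$ vanish. This proves (ii).

Note also that

$$A_j=0\quad\Longrightarrow\quad F_j=\rho^{4m-3j}\big(\xi_j-P(\xi_j)\big). \tag{10}$$

Indeed, either $r_j=\xi_j$, or both vectors lie in the ball of radius $3R_0$. The right side of (10) involves no key.

*The order of disclosure.* List the words as $v_1,\dots,v_T$ in in-order: the subtree of $v0$, then $v$, then the subtree of $v1$. The root has position $2^m$.

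Take $\kappa=1/(8R_0)$, and suppose that $x$ detects none of the keys of $v_t,\dots,v_T$. These words have $|c_v(x)|\le1/4$. Replacing their $c_v$ by $0$ inside the functions $\chi$ therefore changes nothing near $x$.

We claim that if $A_j(x)>0$, then $\chi_v(x)=0$ for every $v=v_s$ with $s>t$ and $|v|\ge j$.

If $v$ is a leaf, then $v=w10\cdots0$ with $w=v_{s-1}$, and the claim follows from $c_w\le1/4$.

Otherwise, suppose that $\chi_v(x)>0$. Since $c_v\le1/4$, we get $\chi_{v0}=1$. Because $A_j>0$, we have $\|r_l\|<1/5$ for all $l>j$. So (9) gives $c_{v0}>5/8$, and hence $\chi_{v01}=1$. Repeating this argument, we reach $c_w>5/8$ for the leaf $w=v01\cdots1$. But this leaf is $v_{s-1}$, whose key is not detected. This proves the claim.

The partial gradient $\nabla_jf$ involves only terms with $|v|\ge j$. By the claim, $r_j$ is therefore given by a fixed formula in the first $t$ keys whenever $A_j>0$.

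The rule $\mathcal O_t$ starts from $A_m=1$ and computes $r_j$, $F_j$ and $A_{j-1}$ for $j=m,m-1,\dots$, as long as $A_j>0$. It obtains the remaining blocks from (10).

By Lemma 2, with blocks of dimension $O(m)$ and fewer than $2^m$ queries, the output fails to detect the root key with probability at least $3/4$. In that case, (9) gives $\|r_0\|\ge1/5$. The largest $j$ with $\|r_j\|>1/10$ then has $A_j=1$, and so

$$\|F(x)\|\ge\rho^{4m-3j}\|r_j\|>\rho^{4m}/10.$$

Choose the largest $m$ with $\rho^{4m}/10\ge\varepsilon$, put $c=1/(5\log_2(1/\rho))$, and fix the keys by averaging. The dimension needed is $O(m^2)$. □

## 4. Conclusions

For quasi-contractive equations, any known norm and any unknown inner product of bounded conditioning permit a number of evaluations polynomial in the dimension and in the logarithms of the other parameters. For an unknown norm, even one close to the Euclidean norm, the worst-case cost of halving the error has exponent exactly one in $1/\gamma$. Every smaller exponent fails already in dimension $O(\log^2(1/\gamma))$. A lower bound of power type also holds for Lipschitz equations that are monotone relative to an unknown, nearly quadratic convex function.

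One natural case is not settled here. The maps $I-F$ of Theorem 2 contract distances to the solution, but need not contract distances between arbitrary pairs of points. We do not know whether contraction between all pairs in an unknown norm permits polynomially many evaluations. By Theorem 2, any such method must use more than the decrease of the distance to the solution.
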